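\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of the Capacity Formula for the Communication Complexity of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A process in which one party prepares a state and another measures it can be simulated exactly
with shared randomness and a one-way classical message. The cost of a simulation is the entropy of
the message given the shared randomness, for the worst distribution of the states. For finite sets
of states, measurements and outcomes, in any probabilistic theory, Montina, Pfaffhauser and Wolf
showed that the least asymptotic cost is the smallest capacity $\cal D$ in a certain set of
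classical channels. In this paper, we give a short, self-contained proof, which needs neither the
reverse Shannon theorem nor a minimax theorem. It places the least cost of $N$ parallel instances
between $N{\cal D}$ and $N{\cal D}+\log_2(N{\cal D}+1)+2$ for every $N$, and so yields their
one-shot bounds as well.
\end{abstract}

\maketitle

For some distributed tasks, qubits can replace exponentially many classical bits~\cite{buhrman}.
The saving offered by a given channel is limited by the cost of simulating it classically.
Montina, Pfaffhauser and Wolf~\cite{mpw} determined the asymptotic cost for finite sets of states
and measurements. It is the least capacity of a classical channel whose output lists one correctly
distributed outcome for each measurement.

Their proof has two substantial ingredients. The upper bound quotes the reverse Shannon
theorem~\cite{bsst,harsha}. The lower bound needs the least capacity to be additive over parallel
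instances. Additivity is asserted without proof in the January 2013 version of Ref.~\cite{mpw}, and
its analogue for nonsignaling boxes takes a separate appendix in Ref.~\cite{mw}. Shorter routes to
both ingredients are now available. Additivity follows from Jain's chain rule for
capacities~\cite{jain,jk}. The reverse Shannon theorem follows from the strong functional
representation lemma of Li and El Gamal~\cite{leg}, which they proved by estimating the position of
a selected point in a Poisson process. The most direct proofs of that lemma known to us are those
of Li~\cite{li26} and of Flamich, Hill, Alajaji and Linder~\cite{fhal}; see also Ref.~\cite{hill}.
They apply the Mecke or Campbell formula to the Poisson process to bound the cost by a differential
entropy. A separate estimate then compares this entropy with the mutual information.

In this paper, we prove the theorem of Ref.~\cite{mpw} and its one-shot version from Jensen's
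inequality and the elementary rules for mutual information~\cite{cover}. The protocol is the finite
race of exponential clocks in Remark~1 of Ref.~\cite{leg}. As in Ref.~\cite{fhal}, we bound its
cost through weights that depend on the shared randomness and have mean total at most one. The
simplification is to let each weight be an explicit power of a single clock. The Poisson process,
the intermediate entropy and the separate comparison then disappear, and two uses of Jensen's
inequality give the bound. For the lower bound, we apply Jain's inductive choice of inputs directly
to the data held by the receiver, so that no minimization over channels for $N$ instances has to be
set up.

The scenario is that of Ref.~\cite{mpw}. Alice picks a state $s$ from a finite set, and Bob picks a
measurement $m\in\{1,\dots,M\}$ with finitely many outcomes. A {\it game} $\bf G$ is specified by
the probabilities $P_{\bf G}(w|s,m)$ of his outcome $w$. For a quantum channel $\cal L$, they are
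${\rm Tr}[\hat E^m_w{\cal L}(\hat\rho_s)]$, but we allow arbitrary conditional probabilities.
Logarithms are in base $2$, and superscripts label parallel games.

In a classical protocol for $N$ games, the parties share a random variable $y$, independent of
their inputs. Alice draws a discrete message $k$, whose distribution depends on $y$ and on
$\vec s=(s^1,\dots,s^N)$. Bob draws outcomes $w^1,\dots,w^N$, whose distribution depends on $k$, $y$
and $\vec m=(m^1,\dots,m^N)$. The protocol is {\it exact} if, for all $\vec s$ and $\vec m$, the
outcomes have the distribution $\prod_iP_{\bf G}(w^i|s^i,m^i)$. Its {\it cost} is
\be\label{cost}
\max_{\rho(\vec s)}H(K|Y),
\ee
where the maximum runs over all joint distributions of the states. Let ${\cal C}_N({\bf G})$ be the
infimum of the cost over exact protocols. The communication complexity ${\cal C}_{min}({\bf G})$ is
${\cal C}_1({\bf G})$. The asymptotic communication complexity ${\cal C}^{asym}_{min}({\bf G})$ is
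the least limit of the cost per game along a sequence of exact protocols with $N\to\infty$.

\head{Definition.} A {\it table} ${\bf w}=(w_1,\dots,w_M)$ lists one outcome for each measurement.
The set ${\cal V}({\bf G})$ consists of the channels $\rho({\bf w}|s)$ under which the entry $w_m$
has the distribution $P_{\bf G}(\cdot|s,m)$, for all $s$ and $m$. The least capacity in this set is
\be
{\cal D}({\bf G})\equiv\min_{\rho({\bf w}|s)\in{\cal V}({\bf G})}\ \max_{\rho(s)}I({\bf W};S).
\ee

We often write just $\cal D$. The extrema are attained, since the mutual information is continuous,
both sets are compact, and ${\cal V}({\bf G})$ contains the channel with independent entries.

Alice can simulate a game by drawing a table from a channel in ${\cal V}({\bf G})$ and sending it
to Bob, who reads off the entry he needs. This is the master protocol of Ref.~\cite{mpw}. We keep
its message and change only how the message is drawn. The following rule applies to any channel
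$\rho(k|s)$ between finite sets.

\head{Race protocol.} The shared variable $y$ has one component $y_k$ for each possible output $k$.
The components are independent and exponentially distributed with mean $1$. On input $s$, Alice
sends the $k$ that minimizes $y_k/\rho(k|s)$ among those with $\rho(k|s)>0$.

\head{Lemma 1.} For every input $s$, the message of the race protocol has the distribution
$\rho(k|s)$. For every input distribution,
\be\label{lemma1}
H(K|Y)\le I+\log(I+1)+2,
\ee
where $I\equiv I(K;S)$.

\vspace{2mm}\noindent{\it Proof.}
Given $s$, the times $y_k/\rho(k|s)$ are independent exponential variables, whose rates
$\rho(k|s)$ add up to $1$. Let $T$ be the smallest time. The probability density that $k$ wins at
time $t$ is
\be\label{race}
\rho(k|s)e^{-\rho(k|s)t}\prod_{j\ne k}e^{-\rho(j|s)t}=\rho(k|s)\,e^{-t}.
\ee
Thus, $K$ has the required distribution and $\E T=1$.

Now fix $\rho(s)$, put $q(k)\equiv\sum_s\rho(s)\rho(k|s)$, and ignore the outputs with $q(k)=0$.
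The ratio $R\equiv\rho(K|S)/q(K)$ satisfies $\E\log R=I$ and
$\E[1/R]\le\sum_{s,k}\rho(s)q(k)=1$. Since $Y_K/q(K)=RT$, Jensen's inequality gives
\be\label{early}
\begin{split}
\E\log\Big(1+\frac{Y_K}{q(K)}\Big)&=I+\E\log\Big(\frac1R+T\Big)\\
&\le I+1.
\end{split}
\ee
For $a>0$, give the output $k$ the weight
\be\label{weight}
g(k,y)\equiv a\Big(1+\frac{y_k}{q(k)}\Big)^{-1-a}.
\ee
Its integral over $y_k\in(0,\infty)$ is $q(k)$, and the density of $y_k$ is at most $1$. Hence,
$\E\,g(k,Y)\le q(k)$. Writing $P(k|y)$ for the distribution of $K$ given $y$, we obtain from
Jensen's inequality
\be\label{gibbs}
\E\log\frac{g(K,Y)}{P(K|Y)}\le\log\E\sum_kg(k,Y)\le0.
\ee
Inequalities~(\ref{gibbs}) and (\ref{early}) imply
\be\nonumber
H(K|Y)\le-\E\log g(K,Y)\le(1+a)(I+1)-\log a.
\ee
The choice $a=1/(I+1)$ gives Inequality~(\ref{lemma1}). $\square$
\vspace{2mm}

The distribution $q$ appears only in the analysis. Thus, one protocol handles every input
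distribution, as the cost~(\ref{cost}) requires. The power law~(\ref{weight}) is a continuous
counterpart of the Zipf code of Ref.~\cite{leg}, and Inequality~(\ref{early}) parallels the
estimate of the logarithm of the selected position in Ref.~\cite{li24}. Sharper constants than
those of Lemma~1 are proved in Ref.~\cite{li26}.

For the lower bound, consider a channel from $\vec s$ to an arbitrary variable $z$. We say that it
{\it serves $N$ games} if, for each $i$ and $m$, there is a randomized rule that turns $z$ into an
outcome with the distribution $P_{\bf G}(\cdot|s^i,m)$, whatever the input $\vec s$ is.

\head{Lemma 2.} If a channel serves $N$ games, then $I(\vec S;Z)\ge N{\cal D}$ for some input
distribution.

\vspace{2mm}\noindent{\it Proof.}
Let $N=1$. Applying the $M$ rules to the same $z$, each with its own randomness, we get a table
$\bf w$. The channel from $s$ to $\bf w$ is in ${\cal V}({\bf G})$, so some $\rho(s)$ gives
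$I(S;{\bf W})\ge{\cal D}$. By the data-processing inequality, $I(S;Z)\ge{\cal D}$.

Let $N>1$ and $u\equiv(s^2,\dots,s^N)$. With $s^1$ frozen at a value $s$, the channel serves the
other $N-1$ games. By induction, there is a distribution $\rho(u|s)$ such that
\be\nonumber
I(U;Z|S^1=s)\ge(N-1){\cal D}.
\ee
Choose one for each $s$. Drawing $u$ from $\rho(u|s^1)$ now defines a channel from $s^1$ to $z$. It
serves the first game, because the rules for that game work for every $u$. By the case $N=1$, some
$\rho(s^1)$ gives $I(S^1;Z)\ge{\cal D}$. For the input distribution $\rho(s^1)\rho(u|s^1)$, the
chain rule yields
\be\nonumber
I(\vec S;Z)=I(S^1;Z)+I(U;Z|S^1)\ge N{\cal D}.\qquad\square
\ee

The induction is the one behind Jain's chain rule~\cite{jain,jk}. It allows the inputs to be
correlated, so each conditional distribution is chosen when the channel that it feeds is already
fixed. For this reason, no minimum has to be exchanged with a maximum.

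The two lemmas give the main theorem of Ref.~\cite{mpw}.

\head{Theorem 1.} For every game $\bf G$ with finitely many states, measurements and outcomes,
\be
{\cal C}^{asym}_{min}({\bf G})={\cal D}({\bf G}).
\ee

\noindent The optimal rate is reached by a single race among all the sequences of $N$ tables.
Conversely, the message and the shared variable of any exact protocol together serve $N$ games. The
appendix writes out these two observations, which prove the following more precise statement.

\head{Theorem 2 (Finite version of Theorem 1).} For the same games and every $N\ge1$,
\be\label{finite}
N{\cal D}\le{\cal C}_N({\bf G})\le N{\cal D}+\log(N{\cal D}+1)+2.
\ee

\noindent The case $N=1$ implies the one-shot theorem of Ref.~\cite{mpw}, whose upper bound is
${\cal D}+2\log({\cal D}+1)+2\log e$.

As an illustration, take the smallest noiseless example of Ref.~\cite{mpw}. Bob measures a qubit
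along one of two orthogonal Bloch axes, and Alice prepares one of the four eigenstates. The four
tables are the corners of a square. Each state fixes one entry, and so corresponds to a side.
Choosing either end of that side with probability $1/2$ gives a channel in ${\cal V}({\bf G})$ of
capacity $1$. Every channel in ${\cal V}({\bf G})$ distinguishes opposite states perfectly, so
${\cal D}=1$. In the race, Alice sends the end with the smaller clock. By concavity and symmetry,
the worst distribution of the states is uniform. With probability $1/3$, the two smallest clocks
sit at opposite corners and the message has entropy $1$. Otherwise, it has entropy $3/2$. One race
for one game therefore costs $4/3$ bits, whereas one race for $N$ games costs at most
$1+[\log(N+1)+2]/N$ bits per game.

In conclusion, the capacity formula for finite games follows from two short arguments. The master
protocol reaches the optimal asymptotic rate once its tables are drawn by a shared race, and an
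induction on the number of games shows that no exact protocol does better. Neither argument uses
any property of the probabilities $P_{\bf G}$, so the proof holds in every general probabilistic
theory.

\appendix
\section{Appendix}

{\it Proof of Theorems 1 and 2.}
For the upper bound, let $\rho_0\in{\cal V}({\bf G})$ have capacity $\cal D$. Alice runs the race
protocol for the product channel $\prod_i\rho_0({\bf w}^i|s^i)$ and sends the winner
$k=({\bf w}^1,\dots,{\bf w}^N)$. In the $i$-th game, Bob outputs the entry $m^i$ of ${\bf w}^i$. By
Lemma~1, given $\vec s$, the tables are independent with distributions $\rho_0({\bf w}^i|s^i)$.
Hence, the protocol is exact. For every distribution of $\vec s$,
\be\nonumber
\begin{split}
I(K;\vec S)&=H({\bf W}^1,\dots,{\bf W}^N)-\sum_iH({\bf W}^i|S^i)\\
&\le\sum_iI({\bf W}^i;S^i)\le N{\cal D}.
\end{split}
\ee
The right-hand side of Inequality~(\ref{lemma1}) increases with $I$, so the cost is at most
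$N{\cal D}+\log(N{\cal D}+1)+2$.

For the lower bound, take any exact protocol for $N$ games and put $z\equiv(k,y)$. The channel from
$\vec s$ to $z$ serves $N$ games. Indeed, the rule for $i$ and $m$ is to run Bob's procedure with
$\vec m=(m,\dots,m)$ and keep the $i$-th outcome. For the input distribution provided by Lemma~2,
\be\nonumber
N{\cal D}\le I(\vec S;K,Y)=I(\vec S;K|Y)\le H(K|Y),
\ee
where the equality holds because $Y$ is independent of $\vec S$. Thus, the cost is at least
$N{\cal D}$, and Theorem~2 follows.

Finally, divide by $N$. Every exact protocol costs at least $\cal D$ per game, and the cost per
game of the race protocols tends to $\cal D$. This proves Theorem~1. $\square$

\end{document}
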